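# Nearly Dominant Strategies for Stochastic Repeated Second-price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder who knows her value can play optimally in a second-price auction without knowing anything about her opponents. This is no longer true when she learns her value only by winning, because the right amount of overbidding depends on the competition. We determine how much is lost.

For a bidder with a prior on her value, we give an explicit deterministic rule whose regret is at most twice that of the optimal strategy. This holds for every prior, every distribution of the opponents' bids and every horizon, although the rule knows neither that distribution nor the horizon. No deterministic horizon-free rule achieves a smaller factor.

Without a prior, we give a formula for the minimax regret over $T$ auctions against each bid distribution, up to a factor $\log\log T$ and an additive constant. A randomized kl-UCB rule that never looks at prices attains this bound for all distributions at once. We show that the factor $\log\log T$ is necessary for such rules. None of these results requires any regularity of the opponents' bids.

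## 1 Introduction

The appeal of the second-price auction is that truthful bidding is a dominant strategy (Vickrey, 1961), so a participant has no need to model her rivals. In online advertising, however, the value of a placement is discovered by buying it. A win then brings information as well as a payoff, and it pays to bid above the current estimate. The best premium depends on the market: it is small if cheap wins are frequent, and large if the estimate lies just below a cluster of competing bids.

We ask whether dominance survives in approximate form. Can a single learning strategy be nearly as good, in every market, as the best strategy designed for that market?

### 1.1 Model

We use the model of Weed et al. (2016) and Achddou, Cappé and Garivier (2021). In round $t=1,\dots,T$, the bidder submits $B_t\in[0,1]$. The highest competing bid $M_t\in[0,1]$, which we call the price, is then announced. If $M_t\le B_t$, she wins, pays $M_t$, and receives and observes a value $V_t$. Otherwise $V_t$ stays hidden.

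The values are i.i.d. with an unknown law $\nu$ on $[0,1]$, of mean $v$. The prices are independent of $\nu$ and of the values. Unless stated otherwise, they are i.i.d. with an unknown distribution function $F$.

### 1.2 Related Works

Weed et al. (2016) introduced the UCBID algorithm and obtained rates, tight up to logarithms, under margin conditions on $F$. Achddou et al. (2021) showed that the variance of the values and the winning frequency $F(v)$ govern the regret. Their algorithm klUCBID has worst-case regret $O(\log^2T)$ if $F$ has a density bounded above and below, and $O(\sqrt T\log T)$ in general. Other works treat contexts, other mechanisms or richer value models (Flajolet and Jaillet, 2017; Feng et al., 2018; Heymann and Sakhi, 2026; Wen et al., 2026). These results give rates over classes of markets. To our knowledge, none compares one strategy with the optimum of every individual market.

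When $F$ is known, the Bayes-optimal bid solves a dynamic program (see Iyer et al., 2014). The problem is also a form of the one-armed bandit with a covariate of Woodroofe (1979). He proved that myopic play is asymptotically optimal, under assumptions that provide free observations at a linear rate. Goldenshluger and Zeevi (2009) obtained minimax rates for that problem over margin classes.

For bandits with independent arms, Thompson sampling makes at most twice as many mistakes as any other policy (Guha and Munagala, 2014, for two arms; Sellke and Valiant, 2026, in general). Our Theorem 1 is a guarantee of the same kind. It concerns regret, and the cost of an observation varies according to a law on which the bidder has no prior.

The idea of balancing waiting costs against buying costs comes from ski rental (Karlin et al., 1988). Chawla et al. (2020) allow decreasing purchase prices, and Ma and Tzamos (2023) apply the idea to buying information. In an auction, a rejected price cannot be recalled. We handle this with the classical time reversal of random walks (Feller, 1971, Section XII.2).

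### 1.3 Main Contributions

Section 3 introduces the rule BalanceBID. Its Bayesian regret is at most twice the optimum, with no additive term (Theorem 1). This remains true for an arbitrary list of prices in random order, against a bidder who knows the list. Theorem 2 shows that the factor 2 is optimal among deterministic horizon-free rules. It also shows that no constant factor is possible if losing prices are hidden or if their order is adversarial.

Section 4 removes the prior. An explicit quantity $\Psi_T(F)$ determines the minimax regret against each $F$, up to a factor $\log\log T$ and an additive constant. One rule that ignores prices achieves this for every $F$ (Theorem 3). Theorem 4 shows that $\log\log T$ is the exact cost of ignoring prices.

## 2 Model and Assumptions

We make no assumption on $F$. It may have atoms, and $F(v)$ may vanish. The regret with respect to always bidding $v$ is

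$$R_T(\nu,F)=\mathbb E\sum_{t=1}^T\Big[(M_t-v)_+\mathbf 1\{M_t\le B_t\}+(v-M_t)_+\mathbf 1\{M_t>B_t\}\Big].$$

The Bayesian regret is its average over a prior $\pi$ on $\nu$. The minimax regret against $F$ is

$$R_T^*(F)=\inf\sup_\nu R_T(\nu,F),$$

where the infimum ranges over all strategies, which may depend on $F$ and $T$.

Let $N_t$ be the number of wins up to time $t$. We write $w(x)=x(1-x)$, and $kl$ for the Kullback–Leibler divergence between Bernoulli laws. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 3 Bidding with a Prior

### 3.1 Specification of the Algorithm

Let $\mathbb E_t$ denote the posterior expectation given the values observed before round $t$. Put

$$\mu_t=\mathbb E_t[v],\qquad \ell_t(m)=\mathbb E_t[(v-m)_+].$$

Thus $\ell_t(m)$ is the expected surplus missed by losing at price $m$. Let $A_t$ be the sum of $\ell_t(M_s)$ over the rounds $s$ lost since the last win, or since the start. **BalanceBID** submits

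$$B_t=\max\{b\in[0,1]:\ b\le \mu_t+A_t+\ell_t(b)\}.$$

The premium over the posterior mean is the surplus missed since the last win, counting the present auction as narrowly lost. The rule has no tuning parameter and does no planning.

### 3.2 Upper Bound on the Regret

Let $S$ be a multiset of $T$ prices, presented in uniformly random order. An *informed bidder* knows $\pi$ and $S$, and sees $M_t$ before deciding whether to buy. Let $O(\pi,S)$ be her smallest possible Bayesian regret, and let $R(\pi,S)$ be that of BalanceBID.

**Theorem 1.** *For every prior $\pi$ and every finite multiset $S$ of prices,*

$$R(\pi,S)\le 2\,O(\pi,S).$$

*In particular, for every $\pi$, $F$ and $T$, the Bayesian regret of BalanceBID is at most twice that of any strategy, including those that know $F$ and $T$.*

The second statement follows from the first by conditioning on the multiset $\{M_1,\dots,M_T\}$. The first is proved in Appendix B.

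**Idea of the proof.** BalanceBID buys when the premium required by the current price is covered by the costs accumulated so far. It may therefore reject an early bargain that never returns. Read backwards, the same condition says that some earlier premium is covered by the costs accumulated since it was offered. This reversed rule remembers every bargain, so it can be compared path by path with the informed bidder. The two stopping times have the same law, and an induction handles the later purchases.

### 3.3 Lower Bounds on the Regret

The *ratio* of a strategy is the supremum, over the instances considered, of its Bayesian regret divided by the smallest Bayesian regret for that instance.

**Theorem 2.**

1. *For each $\epsilon>0$, there is a prior under which every deterministic strategy that does not know $T$ has ratio at least $2-\epsilon$.*
2. *If prices are revealed only upon winning, then for each $T\ge27$ there is a prior under which every strategy has ratio at least $cT^{1/3}$ over i.i.d. prices.*
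3. *For each $T\ge5$, there is a prior under which every strategy has ratio at least $c\sqrt T$ over fixed price sequences.*

Parts 2 and 3 allow randomization and knowledge of $T$. The proof is in Appendix C.

## 4 Bidding without a Prior

A strategy is *price-blind* if it uses only the observed values, the record of wins and losses, its own randomness and possibly $T$. UCBID and the strategies proposed by Achddou et al. (2021) are price-blind.

### 4.1 Specification of the Algorithm

Following Agrawal and Goyal (2012), replace each observed value $V$ by a Bernoulli draw of mean $V$. Let $\hat v_n$ be the average of the first $n$ draws, with $\hat v_0=1$. In round $t$, with $n=N_{t-1}$, **RandKLBID** draws an independent exponential variable $\xi_t$ of mean 1 and submits

$$B_t=\max\{b\in[\hat v_n,1]:\ n\,kl(\hat v_n,b)\le 2\xi_t\}.$$

This is klUCBID with its exploration level $\gamma\log t$ replaced by $2\xi_t$. Similar randomizations were used for finitely many arms by Honda and Takemura (2011) and Jin et al. (2022).

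### 4.2 Analysis of Worst Case Regrets

For $0<x<1$, define

$$\psi(x,\delta)=\frac{w(x)}{F(x)}\cdot\frac{F(x)-F(x-\delta)}{\delta}\cdot\log\Big(1+\frac{T\delta^2F(x)}{w(x)}\Big),$$

with $\psi=0$ if $F(x)=0$, and let

$$\Psi_T(F)=\sup\{\psi(x,\delta):\ 0<x<1,\ 0<\delta\le w(x)/8\}.$$

The first factor of $\psi$ is the ratio of variance to winning frequency identified by Achddou et al. (2021). The second is the density of prices at scale $\delta$. The third counts the finer scales that can be resolved by time $T$.

**Theorem 3.** *For every $F$ and every $T\ge3$, the regret of RandKLBID satisfies*

$$c\,\Psi_T(F)\le R_T^*(F)\le\sup_\nu R_T(\nu,F)\le C\big(1+\Psi_T(F)\log\log T\big).$$

*In particular, $\sup_\nu R_T(\nu,F)\le C\big(1+R_T^*(F)\log\log T\big)$.*

This is proved in Appendix D. For example, $\Psi_T(F)$ has order:

- $\log T$ for a density bounded above and below;
- $T^{1/3}$ for the uniform law on $[1/2,1]$;
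- $\sqrt{Tw(m)}$ for a constant price $m$ with $Tw(m)\ge1$.

**Idea of the proof.** We split the prices into geometric shells around $v$. The $j$-th shell beyond the statistical resolution costs at most $C\Psi_T(F)/j$, because a more expensive shell would contain an interval contradicting the definition of $\Psi_T(F)$. There are $O(\log T)$ such shells, and the harmonic sum gives $\log\log T$.

### 4.3 Lower Bound on the Regret of Price-blind Strategies

**Theorem 4.** *Let $T\ge3$. For every price-blind strategy, there is an $F$ such that*

$$R_T^*(F)\le C\qquad\text{and}\qquad\sup_\nu R_T(\nu,F)\ge c\log\log T.$$

*For every strategy, price-blind or not, there is an $F$ such that*

$$\sup_\nu R_T(\nu,F)\ge c\,R_T^*(F)\log\log T>0.$$

The first statement shows that Theorem 3 is optimal among price-blind strategies. The second shows that Theorem 1 has no prior-free analogue with a constant factor and no additive term. Its instances have small absolute regret. The proof is in Appendix E.

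## 5 Conclusion

A bidder who must learn her value needs little prior knowledge of her competitors. With a prior on her value and public prices, she loses a factor of at most 2 in regret. With neither, she loses a factor of order $\log\log T$.

Two questions remain open. We do not know whether randomization lowers the factor 2. We also do not know whether a prior-free strategy that uses prices can guarantee regret $C(1+R_T^*(F))$.

# Supplementary Material

**Outline.** Appendix A gathers tools for the prior-free results. Appendices B to E prove Theorems 1 to 4. Appendix B can be read on its own.

**Additional Notation.** Given $\nu$, each decision is independent of the current value. We may therefore draw an i.i.d. sample from $\nu$ in advance, independently of the prices, and reveal its $n$-th term at the $n$-th win. We call it the *sample*. We abbreviate $\Psi_T(F)$ to $\Psi$.

## A General Lemmas

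### A.1 Standard Inequalities

The function $w$ is concave and 1-Lipschitz, and $w(x)\ge\min(x,1-x)/2$. We have

$$kl(x,x')=\int_x^{x'}\frac{u-x}{w(u)}\,du,\qquad \frac{(x-x')^2}{2\max w}\le kl(x,x')\le\frac{(x-x')^2}{w(x')},\tag{1}$$

where the maximum is taken between $x$ and $x'$.

Chernoff's inequality gives $\mathbb P(\hat v_n\ge x)\le e^{-n\,kl(x,v)}$ for $x\ge v$, and the symmetric bound for $x\le v$. The Bretagnolle–Huber inequality states that, for any event $E$,

$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-KL(\mathbb P,\mathbb P')}\tag{2}$$

(Lattimore and Szepesvári, 2020, Theorem 14.2).

### A.2 Growth of the Price Distribution

Call $(x,\delta)$ a *window* if $0<\delta\le w(x)/2$. Its parameters are

$$\varepsilon=\frac{w(x)}{T\delta^2},\qquad y=\frac{F(x)}{\varepsilon},\qquad\Lambda=\log\frac{F(x)+\varepsilon}{F(x-\delta)+\varepsilon}.$$

Note that $y\le T$ and $\Lambda\le\log(1+y)$.

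**Lemma 5.** *For every window,*

$$\frac{w(x)}{\delta}\cdot\frac{F(x)-F(x-\delta)}{F(x)+\varepsilon}\le\frac{w(x)}{\delta}\Lambda\le\frac{C\Psi}{\log(2+y)}.$$

*Consequently, $T\delta\,(F(x)-F(x-\delta))\le C(1+y)\Psi$.*

*Proof.* The first inequality is $1-e^{-\Lambda}\le\Lambda$. The consequence follows on multiplying by $1+y$.

For the second inequality, assume $\Lambda>0$. Put $k=\lceil\Lambda\rceil+8$, $x_j=x-j\delta/k$ and $g_j=\log(F(x_j)+\varepsilon)$. Since $g_0-g_k=\Lambda$, there is a first $j<k$ with $g_j-g_{j+1}\ge\Lambda/(2k)$. For this $j$,

$$g_j\ge g_0-\Lambda/2,\qquad F(x_j)-F(x_{j+1})\ge(F(x_j)+\varepsilon)\frac{\Lambda}{4k}.$$

Let $z=F(x_j)/\varepsilon>0$. Then $1+z\ge(1+y)e^{-\Lambda/2}\ge\sqrt{1+y}$, and hence $k\le9+2\log(1+z)$. Also $w(x)/2\le w(x_j)\le2w(x)$, so $\delta/k\le w(x_j)/8$. Therefore

$$\Psi\ge\psi(x_j,\delta/k)\ge\frac{w(x)\Lambda}{8\delta}\cdot\frac{1+z}{z}\log\Big(1+\frac{z}{2(9+2\log(1+z))^2}\Big).$$

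The factor depending on $z$ is at least $c\log(2+z)$, because its ratio to $\log(2+z)$ is continuous and positive, with positive limits at $0$ and $\infty$. Finally, $\log(2+z)\ge\frac12\log(2+y)$. ∎

We will also use the following bound. If $T\ge3$, $y_0\le T$ and $0\le y_{k+1}\le0.9\,y_k$, then

$$\sum_{k:\,y_k>1}\frac1{\log(2+y_k)}\le C\log\log T.\tag{3}$$

Indeed, there are $O(\log T)$ terms, and the $j$-th from the end is at most $C/j$.

## B Proof of Theorem 1

Fix $\pi$ and $S$, with $|S|=T$. Taking expectations under $\pi$, let

$$\mu=\mathbb E[v],\qquad\ell(m)=\mathbb E(v-m)_+,\qquad a(m)=\mathbb E(m-v)_+.$$

Before any value is observed, losing at price $m$ costs $\ell(m)$ and winning costs $a(m)$. The function $\ell$ is nonincreasing, $a$ is nondecreasing, and $a(m)-\ell(m)=m-\mu$. Define

$$q_\pi(m)=\min(a(m),\ell(m)),\qquad q_t=q_\pi(M_t),\qquad e_t=(M_t-\mu)_+.$$

Then $a(M_t)=q_t+e_t$, and $q_t=\ell(M_t)$ whenever $M_t>\mu$. Put $Q_t=q_1+\dots+q_t$, and let $S_t=\{M_{t+1},\dots,M_T\}$ be the remaining multiset.

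Let $\pi'$ be the random posterior after one observation. It is independent of the prices. For a multiset $S'$, put $W(S')=\mathbb E\,O(\pi',S')$, with $W(\emptyset)=0$. Finally, let

$$Z_t=Q_t+W(S_t).$$

Martingales and stopping times below refer to the filtration of the prices.

### B.1 Preliminary Lemmas

**Lemma 6.** *The process $W(S_t)$ is a supermartingale, and $Z_t$ is a submartingale.*

*Proof.* Let $m$ be drawn uniformly from a nonempty multiset $S'$. For any prior $\tilde\pi$,

$$\mathbb E_m\,O(\tilde\pi,S'\setminus m)\le O(\tilde\pi,S')\le\mathbb E_m\big[q_{\tilde\pi}(m)+O(\tilde\pi,S'\setminus m)\big].$$

For the left inequality, run the optimal strategy for $S'$ and condition on the last price being $m$. The earlier decisions form an admissible strategy for $S'\setminus m$, and the last round has nonnegative regret. For the right inequality, take the cheaper decision in the first round, discard any observation, and continue optimally.

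Now take $\tilde\pi=\pi'$ and average. Since $q_{\tilde\pi}(m)$ is a minimum of two linear functions of $\tilde\pi$, we have $\mathbb E\,q_{\pi'}(m)\le q_\pi(m)$. Both claims follow with $S'=S_t$. ∎

Until its first win, BalanceBID has met only prices above $\mu$, so $A_t=Q_{t-1}$. The function $b-\ell(b)$ is increasing, so it wins exactly when $M_t-\mu\le Q_{t-1}+\ell(M_t)$. Its first win thus occurs at

$$\tau=\min\{t\le T:\ e_t\le Q_t\}.$$

Define also

$$\tau'=\min\{t\le T:\ e_i\le q_i+\dots+q_t\text{ for some }i\le t\},\qquad\kappa=\tau'\wedge T,$$

with $\min\emptyset=\infty$.

**Lemma 7.** *For any functions $f_t$,*

$$\mathbb E\sum_{t\le\tau\wedge T}f_t(M_t,\dots,M_T)=\mathbb E\sum_{t\le\kappa}f_t(M_t,\dots,M_T).$$

*Proof.* Since the $q_i$ are nonnegative,

$$\{\tau\ge t\}=\{e_i>q_1+\dots+q_i\ \text{ for all }i<t\},$$

$$\{\tau'\ge t\}=\{e_i>q_i+\dots+q_{t-1}\ \text{ for all }i<t\}.$$

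Reversing the first $t-1$ prices exchanges these events, preserves the law of the sequence, and leaves $f_t$ unchanged. Sum over $t\le T$. ∎

**Lemma 8.** *For $1\le i<\kappa$, we have $Q_\kappa+\min(Q_\kappa,e_\kappa)\le2(Q_i+e_i)$.*

*Proof.* Since $\tau'\ge\kappa$,

$$e_i>q_i+\dots+q_{\kappa-1}.\tag{4}$$

In particular, $M_i>\mu$.

If $M_\kappa\ge M_i$, then $q_\kappa=\ell(M_\kappa)\le\ell(M_i)=q_i$. By (4), $Q_\kappa\le Q_i+e_i$, which suffices.

If $M_\kappa<M_i$, then

$$Q_\kappa+e_\kappa=Q_{\kappa-1}+a(M_\kappa)\le Q_{\kappa-1}+a(M_i).$$

The first term is at most $Q_i+e_i$ by (4). The second equals $q_i+e_i\le Q_i+e_i$. ∎

### B.2 Conclusion of the Proof

We argue by induction on $T$, for all priors simultaneously. The case $T=0$ is trivial.

After its first win, BalanceBID restarts with prior $\pi'$, and the remaining prices are in uniformly random order. The induction hypothesis gives

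$$\begin{aligned}R(\pi,S)&\le\mathbb E\big[Q_{\tau\wedge T}+e_\tau\mathbf 1\{\tau\le T\}+2W(S_{\tau\wedge T})\big]\\&\le\mathbb E\Big[2Z_{\tau\wedge T}-\sum_{t\le\tau\wedge T}(Q_t-e_t)_+\Big].\end{aligned}$$

The second line holds because $(Q_t-e_t)_+$ vanishes before $\tau$ and equals $Q_\tau-e_\tau$ at $\tau$.

The total $Q_T$ is determined by $S$. Hence $Z_t-Z_{t-1}$ and $Q_t-e_t$ are functions of $(M_t,\dots,M_T)$, and Lemma 7 lets us replace $\tau\wedge T$ by $\kappa$. Keeping only the last term of the sum, we get

$$R(\pi,S)\le\mathbb E\big[Q_\kappa+\min(Q_\kappa,e_\kappa)+2W(S_\kappa)\big].\tag{5}$$

By backward induction, the informed bidder has a deterministic optimal strategy. Let $\sigma$ be its first purchase time, possibly infinite. This is a stopping time, since she has seen only prices until then. Each lost round before $\sigma$ costs at least $q_t$, so

$$O(\pi,S)\ge\mathbb E\big[Z_{\sigma\wedge T}+e_\sigma\mathbf 1\{\sigma\le T\}\big].$$

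In (5), apply Lemma 8 with $i=\sigma$ on $\{\sigma<\kappa\}$, and bound the first two terms by $2Q_\kappa$ elsewhere. Optional stopping and Lemma 6 give

$$\mathbb E\,W(S_\kappa)\le\mathbb E\,W(S_{\sigma\wedge\kappa}),\qquad\mathbb E\,Z_{\sigma\wedge\kappa}\le\mathbb E\,Z_{\sigma\wedge T}.$$

Therefore

$$R(\pi,S)\le2\,\mathbb E\big[Z_{\sigma\wedge\kappa}+e_\sigma\mathbf 1\{\sigma<\kappa\}\big]\le2\,O(\pi,S).\qquad∎$$

## C Proof of Theorem 2

Let all values equal 1 with prior probability $p\le1/2$, and let them all equal 0 otherwise. One win reveals $v$. Until then, winning at price $m$ costs $(1-p)m$ and losing costs $p(1-m)$.

**Part 1.** With constant price $1/2$, this is the ski rental problem. The optimal regret is $\frac12\min(Tp,1-p)$. A strategy that never wins has unbounded ratio. If it first wins in round $s$, its ratio at $T=s$ is

$$\frac{(s-1)p+1-p}{\min(sp,1-p)}\ge2-\frac p{1-p}.$$

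Take $p$ small.

**Part 2.** Let $p=1/T$ and $\eta=T^{-1/3}$. The price is $\eta$ with probability $\eta^2$. Otherwise it is 1 under $F_1$, and $1/2$ under $F_2$.

Under $F_1$, never winning costs at most $\eta^2$. Under $F_2$, bidding $\eta$ until the first win and truthfully afterwards costs at most $\eta+p/\eta^2=2\eta$.

Before its first win, a strategy follows a random list of bids $b_1,\dots,b_T$, whose law is the same in both markets. Condition on this list, and let $J$ count its bids that are at least $\eta$.

- If $J>1/(2\eta^2)$, then under $F_1$ the strategy wins with probability at least $1-e^{-1/2}$. Its regret is at least $c\eta$.
- Otherwise, under $F_2$, with probability at least $1/2$ none of these $J$ rounds has price $\eta$. The strategy then either first wins at price $1/2$ or never wins. Its regret is at least $c$.

One of the two cases has probability at least $1/2$, so the ratio is at least $c/\eta$.

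**Part 3.** Let $p=1/T$ and $\eta=T^{-1/2}$. The sequences $(\eta,1,\dots,1)$ and $(\eta,\frac12,\dots,\frac12)$ have optimal regrets at most $\eta^2$ and $\eta$. Winning the first auction costs at least $c\eta$ on the first sequence. Losing it leads to regret at least $c$ on the second. One of these decisions has probability at least $1/2$. ∎

## D Proof of Theorem 3

### D.1 Lower Bound

As in Achddou et al. (2021), we use different alternatives at each time step.

Assume $\Psi>0$, and note that $\Psi\le T$. Choose $(x,\delta)$ with $\delta\le w(x)/8$ and $\psi:=\psi(x,\delta)\ge\Psi/2$. Write $w=w(x)$, and let $\varepsilon,y$ be the parameters of this window. Then $\psi\le(w/\delta)\log(1+y)$.

The pair $(x+2\delta,2\delta)$ is also a window, with parameters $\varepsilon'\le\varepsilon$ and $y'\ge y$. By Lemma 5,

$$\Lambda'\le\frac{C\delta\Psi}{w\log(2+y)}\le C,\qquad\text{so}\qquad F(x+2\delta)\le C(F(x)+\varepsilon).$$

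Consider a strategy with worst-case regret $R$. We may assume $R\le\psi$. Let the values be Bernoulli with mean $v\in I=[x-2\delta,x+\delta]$. A win at a price above $x+2\delta$ costs at least $\delta$. Hence

$$\mathbb E_vN_{t-1}\le tF(x+2\delta)+R/\delta\le Cn_t,$$

where

$$n_t=tF(x)+D,\qquad D=\frac w{\delta^2}\big(1+\log(1+y)\big)\ge1.$$

Let $h_t=\sqrt{w/n_t}\le\delta$. For $m\in(x-\delta,x]$ and $0<h\le h_t$, both $m-h$ and $m+h$ lie in $I$. By the chain rule and (1), the divergence between the corresponding histories before round $t$ is

$$\mathbb E_{m-h}[N_{t-1}]\,kl(m-h,m+h)\le C.$$

By (2), $\mathbb P_{m-h}(B_t\ge m)+\mathbb P_{m+h}(B_t<m)\ge c$. The regret of round $t$, averaged over $v\in I$, is therefore at least

$$\frac1{3\delta}\int_{(x-\delta,x]}\int_0^{h_t}c\,h\,dh\,dF(m)\ge\frac{c\,w\,(F(x)-F(x-\delta))}{\delta\,n_t}.$$

Finally,

$$\sum_{t=1}^T\frac1{n_t}\ge\int_0^T\frac{ds}{sF(x)+2D}=\frac1{F(x)}\log\Big(1+\frac y{2+2\log(1+y)}\Big)\ge\frac{c\log(1+y)}{F(x)}.$$

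Thus $R\ge c\psi\ge c\Psi$.

### D.2 Upper Bound: Counting Wins

The regret of RandKLBID depends on $\nu$ only through $v$, so we take the sample to be Bernoulli. If $v=1$, the regret is zero. Assume $v<1$.

Given the sample, the probability of bidding at least $m$ after $n$ wins is

$$G_n(m)=\begin{cases}1&\text{if }m\le\hat v_n,\\ e^{-n\,kl(\hat v_n,m)/2}&\text{if }m>\hat v_n.\end{cases}$$

Let $p_n=\int G_n\,dF$. Let $L_n$ be the expected number of rounds $t\le T$ with $N_{t-1}=n$, given the sample. At most one of these rounds is won, and $G_n$ is nonincreasing. Hence

$$\sum_nL_n=T,\qquad L_np_n\le1,\qquad p_n\ge G_n(m)F(m)\quad\text{for all }m.\tag{6}$$

For a set $J$ of prices, put $g_n=\int_JG_n\,dF\le p_n$. The expected number of wins at prices in $J$ is $\mathbb E\sum_nL_ng_n$.

**Lemma 9.** *Let $0<s\le1$ and $r,\varepsilon\ge0$. Suppose that $g_n\le r(p_n+\varepsilon)$ for all $n$. Suppose also that $g_n\le re^{-ns}(p_n+\varepsilon)$ on events $E_n$ with $\mathbb P(E_n^c)\le e^{-ns}$. Then the expected number of wins in $J$ is at most*

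$$C(1/s+T\varepsilon)\log(1+r).$$

*Proof.* We use (6) and $\sum_{n\ge0}e^{-ns}\le2/s$. If $r\le1$, then

$$g_n\le rp_n(e^{-ns}+\mathbf 1_{E_n^c})+r\varepsilon,$$

which gives the bound $r(4/s+T\varepsilon)$.

If $r>1$, let $n_0=\lceil(\log r)/s\rceil$. Use $g_n\le p_n$ when $n<n_0$ or $E_n$ fails. Otherwise use $g_n\le e^{-(n-n_0)s}p_n+\varepsilon$. This gives the bound $n_0+4/s+T\varepsilon$. ∎

We now treat three ranges of prices.

### D.3 Prices below the Value

Assume $v>0$ and $F(v)>0$, since otherwise these prices cost nothing. We bound an inverse probability of optimism, as in Agrawal and Goyal (2013).

Let $Y_n=n\,kl(\hat v_n,v)\mathbf 1\{\hat v_n<v\}$. By Chernoff's inequality, $Y_n$ is stochastically dominated by an exponential variable of mean 1. By (6), $L_n\le e^{Y_n/2}/F(v)$.

Losing at a price $m<v$ requires $\hat v_n<m$, and hence $Y_n\ge n\,kl(m,v)$. Thus

$$\begin{aligned}\mathbb E\sum_nL_n(1-G_n(m))&\le\frac1{F(v)}\sum_{n\ge1}\mathbb E\big[e^{Y_n/2};\,Y_n\ge n\,kl(m,v)\big]\\&\le\frac2{F(v)}\sum_{n\ge1}e^{-n\,kl(m,v)/2}\le\frac4{F(v)\,kl(m,v)}.\end{aligned}$$

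The left side is also at most $T$. By (1), the regret from prices below $v$ is at most

$$\int_{[0,v)}\min\Big\{T(v-m),\ \frac8{F(v)}\Big(1+\frac{w(v)}{v-m}\Big)\Big\}\,dF(m).$$

Prices with $v-m\ge w(v)/2$ contribute at most 24.

For the others, consider the windows $(v,\delta_k)$ with $\delta_k=2^{-k-1}w(v)$ and $k\ge0$. Their parameters satisfy $y_{k+1}=y_k/4$. On the shell $\delta_k/2\le v-m<\delta_k$, the integrand is at most

$$\frac{C\,w(v)}{\delta_k(F(v)+\varepsilon_k)}.$$

By Lemma 5, this shell contributes at most $C\Psi/\log(2+y_k)$. We sum these bounds over $y_k>1$ using (3).

At the first $k$ with $y_k\le1$, all remaining prices contribute at most $T\delta_k(F(v)-F(v-\delta_k))\le C\Psi$. The total is at most $C(1+\Psi\log\log T)$.

### D.4 Prices Moderately above the Value

Put $h=1-v$ and $\rho=0.9$. For $k\ge0$, let

$$d_k=\rho^kh/2,\qquad x_k=v+d_k,\qquad w_k=w(x_k),\qquad\delta_k=x_k-x_{k+2}=0.19\,d_k.$$

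We have $w_k\ge d_k/2$. Hence $(x_k,\delta_k)$ is a window, with parameters $\varepsilon_k,y_k,\Lambda_k$, and $w\le3w_k$ on $[v,x_k]$.

Consider $J=(x_{k+1},x_k]$. Take $E_n=\{\hat v_n\le x_{k+2}\}$ and $s=d_k^2/(1500w_k)\le1$. Chernoff's inequality and (1) give $\mathbb P(E_n^c)\le e^{-ns}$. On $E_n$, the integral formula in (1) gives

$$kl(\hat v_n,x_{k+1})-kl(\hat v_n,x_{k+2})\ge\frac{(0.09\,d_k)^2}{6w_k}\ge2s.$$

Thus $G_n(x_{k+1})\le e^{-ns}G_n(x_{k+2})$ on $E_n$.

With $r=e^{\Lambda_k}-1$, we always have

$$g_n\le\big(F(x_k)-F(x_{k+2})\big)G_n(x_{k+1})=r\big(F(x_{k+2})+\varepsilon_k\big)G_n(x_{k+1}).$$

By (6), Lemma 9 applies with $\varepsilon=\varepsilon_k$. Each win in $J$ costs at most $d_k$, so this shell contributes at most

$$C\frac{w_k}{\delta_k}\Lambda_k\le\frac{C\Psi}{\log(2+y_k)}.$$

By concavity of $w$, the ratio $d/w(v+d)$ is nondecreasing in $d$. Hence $y_{k+1}\le\rho y_k$. By (3), the shells with $y_k>1$ contribute at most $C\Psi\log\log T$.

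Let $k$ be the first index with $y_k\le1$. Then $TF(x_k)d_k^2/w_k\le28$. The prices in $(v,x_k]$ contribute at most $Td_k(F(x_k)-F(v))$. If $d_k\le w_k/2$, this is at most $C\Psi$, by Lemma 5 for the window $(x_k,d_k)$. Otherwise it is at most $28w_k/d_k\le56$.

### D.5 Prices Close to One

It remains to treat $J=(x_0,1]$. Let

$$u_j=1-\tfrac59\rho^jh,\qquad\eta_j=\frac{81}{T(1-u_j)},$$

so that $u_0=v+4h/9$ and $u_1=x_0\ge1/2$.

For $j\ge1$, we have $u_j-u_{j-1}=(1-u_j)/9$. Thus $(u_j,u_j-u_{j-1})$ is a window with $\varepsilon\le\eta_j$. Lemma 5 gives

$$F(u_j)+\eta_j\le e^{C\Psi}(F(u_{j-1})+\eta_j).$$

Since $\eta_j=\eta_{j-1}/\rho$, it follows that

$$F(u_j)\le K^j(F(u_0)+\eta_0),\qquad K=e^{C\Psi}/\rho.$$

Take $E_n=\{\hat v_n\le v+h/3\}$ and $s=h/200$. Since $w\le h$ on $[v,1]$, we have $\mathbb P(E_n^c)\le e^{-nh/18}\le e^{-ns}$.

On $E_n$, we have $G_n(1)=0$, and

$$\frac{u-\hat v_n}{w(u)}\ge\frac h{9(1-u)}\qquad\text{for }u_0\le u<1.$$

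Integrating gives $G_n(u_j)\le e^{-jns}G_n(u_0)$. Hence, on $E_n$,

$$g_n\le\sum_{j\ge1}G_n(u_j)F(u_{j+1})\le(p_n+\eta_0)\,K\sum_{j\ge1}(Ke^{-ns})^j.$$

If $Ke^{-ns}\le1/2$, this yields $g_n\le2K^2e^{-ns}(p_n+\eta_0)$. Otherwise the same bound follows from $g_n\le p_n$.

Lemma 9, with $r=2K^2\ge1$ and $\varepsilon=\eta_0$, bounds the expected number of wins in $J$ by $C(1+\Psi)/h$. Each costs at most $h$. Adding the three ranges proves the theorem. ∎

## E Proof of Theorem 4

Let $\phi(z)=1/\log(e+Tz^2)$ and $0<\lambda\le1/4$. For $u\in[1/4,3/4]$, let $F_u$ have mass $1/2$ at 0, density $\lambda\phi(m-u)$ on $(0,1)$, and its remaining mass at 1.

### E.1 Knowing the Distribution Gives Regret $O(\lambda)$

For $0<z\le d$, we have $\phi(z)\le\phi(d)(1+2\log(d/z))$. Hence $\phi(d/2)\le3\phi(d)$, and the integral of $\phi$ over any interval of length $d$ is at most $6d\phi(d)$.

Fix $\nu$ and put $z=|v-u|$. The one-round regret of a bid $b<1$ is at most

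$$18\lambda\phi(z)(b-v)^2.\tag{7}$$

Indeed, the atoms cause no regret. If $|b-v|\le z/2$, the density between $b$ and $v$ is at most $\lambda\phi(z/2)$. Otherwise, use the integral bound with $d=|b-v|$.

We use a Hodges-type estimator. Let $\bar V_n$ be the mean of the first $n$ observations, and let $\theta_n=2\sqrt{\log(eT/n)/n}$. Set $\tilde v_n=u$ if $n=0$ or $|\bar V_n-u|\le\theta_n$, and $\tilde v_n=\bar V_n$ otherwise. After $n$ wins, bid $\min(\tilde v_n,1-1/T)$.

Each round is won with probability at least $1/2$. By (7), the regret is at most

$$36\lambda\phi(z)\sum_{n=0}^{T-1}\big(\mathbb E(\tilde v_n-v)^2+T^{-2}\big).$$

The squared error at $n=0$ is at most 1. For $n\ge1$, let $D_n=\bar V_n-v$.

- If $z\ge2\theta_n$, then $|\tilde v_n-v|\le2|D_n|$, so the mean squared error is at most $1/n$. These indices satisfy $n\ge z^{-2}$. They contribute at most $C/\phi(z)$.
- If $z<2\theta_n$, then $(\tilde v_n-v)^2\le z^2+D_n^2\mathbf 1\{|D_n|>\theta_n/2\}$. By the Cauchy–Schwarz and Hoeffding inequalities, the last term has mean at most $(C/n)e^{-n\theta_n^2/4}\le C/T$. These indices satisfy $nz^2<16\log(eT/n)$, and hence $nz^2\le C/\phi(z)$. They also contribute at most $C/\phi(z)$.

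Thus $R_T^*(F_u)\le C\lambda$.

### E.2 Not Knowing It Costs $\lambda\log\log T$

Let $\mathbb P_u$ correspond to prices of law $F_u$ and Bernoulli values of mean $u$. First consider a price-blind strategy, and take $\lambda=1/4$.

A bid of 1 always wins. For $b<1$, we have $F_u(b)\in[1/2,3/4]$ and

$$|\partial_uF_u(b)|=\lambda\,|\phi(u)-\phi(b-u)|\le1.$$

By (1), the outcome and observed value of each round add at most $11(u-u')^2$ to the divergence between the strategy's histories under $\mathbb P_u$ and $\mathbb P_{u'}$.

Let $h_t=1/(8\sqrt t)$. For $u\in[1/4,1/2]$ and $u'=u+2h_t$, inequality (2) gives

$$\mathbb P_u(|B_t-u|\ge h_t)+\mathbb P_{u'}(|B_t-u'|\ge h_t)\ge c.$$

Under $\mathbb P_u$, a bid with $|B_t-u|\ge h_t$ has expected regret at least $\lambda\phi(h_t)h_t^2/2$. The total regret, averaged over $u\in[1/4,3/4]$, is therefore at least

$$c\lambda\sum_{t=1}^T\frac1{t\log(e+T/t)}\ge c\lambda\log\log T.$$

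The last step holds because, for $0\le j\le\log_2T$, the block $T2^{-j-1}<t\le T2^{-j}$ contributes at least $c/(j+2)$ to the sum. Some $u$ has regret at least the average, which proves the first statement.

For an arbitrary strategy, take $\lambda=T^{-2}$. The densities lie between $\lambda/\log(e+T)$ and $\lambda$, and the masses at 1 are at least $1/4$. Bounding $KL$ by the $\chi^2$ divergence gives

$$KL(F_u,F_{u'})\le\lambda\log(e+T)+4\lambda^2\le C/T.$$

Observing all prices thus contributes only a constant to the divergence between histories. The same argument gives some $u$ with regret at least

$$c\lambda\log\log T\ge c\,R_T^*(F_u)\log\log T.$$

Finally, $R_T^*(F_u)>0$ by Theorem 3. ∎
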